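# The Price of Perfect and Near-Perfect Anonymity in Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied for $n$ heterogeneous sensors whose messages must not reveal which group they belong to. Sun, Zou, Zhang and Li found the optimal test for unordered raw samples, and left open the design of perfectly anonymous mechanisms. We solve this design problem to first order as the false alarm constraint $\gamma$ grows. The network is fixed. Each group $k$ has known, mutually absolutely continuous pre- and post-change distributions, with Kullback–Leibler divergence $D_k\in(0,\infty)$. Sensors send discrete messages using local memory and private randomness, without feedback. Delay is measured by Lorden's criterion, conditioned on the received messages. Under perfect anonymity the optimal delay is $\log\gamma/(n\min_kD_k)$. Binary messages attain it, while memoryless mechanisms can be slower by an arbitrary factor. We then let the conditional distribution of each message differ between sensors by $\gamma^{-\beta}$ in total variation, with common supports. The optimal delay is found for every $\beta>0$ in terms of Rényi divergences. For small $\beta$ it equals the delay of a centralized test that sees all samples and labels. Unless all $D_k$ coincide, the full price of perfect anonymity is paid if and only if $\beta\ge1/n$.

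## I. Introduction

In quickest change detection (QCD), the distribution of a data stream changes at an unknown time, and an alarm should come soon after the change and rarely before it [2], [3]. Sun, Zou, Zhang and Li [1] considered $n$ sensors in $K$ groups, whose samples reach a fusion center in an unknown order at every time step. They proved that a mixture CuSum algorithm is exactly optimal.

Their delay therefore cannot be improved within their model, but their anonymity can. If the groups have different distributions, the value of a sample is evidence about its origin. This is noted in [1, Sec. I-A], where the design of optimal mechanisms for perfect anonymity is left open.

In this paper, we determine how far the anonymity can be strengthened and what this costs in delay. Each sensor may process its own samples before transmitting. In crowdsourced outbreak monitoring, for example, some participants wear consumer devices and others wear clinical ones, so that the group itself is sensitive. The designer does not know the change point, and an observer may learn it afterwards. Anonymity must thus hold for every change point at once, which is the main difficulty.

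### A. Related Works

Detection from unordered raw samples is studied in [1], [4], [5]. Mei [6] showed that sensors with memory attain the centralized delay to first order with binary messages, if the alarm is raised when all of them vote for it. Li and Huang [7] studied binary votes without sender labels. In these works the distribution of a message may still depend on the sender's group.

Differentially private change detection [8], [9] protects the values of samples. Lau and Tay [10] protect the identity of the post-change distribution, using per-sample sanitization channels. Our secret is the distribution that a sensor samples from, as in the Pufferfish framework [11].

With two hypotheses, several experiments have a most informative common garbling [12], [13, Prop. 16]. Equalizing error rates across groups by randomization is also familiar from [14]. With more hypotheses, a most informative common garbling need not exist [13, Thm. 19]. A block of $\ell$ samples in QCD carries $\ell+1$ hypotheses, and we equalize all of them exactly.

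We borrow the unanimous fusion rule from [6] and the window argument for lower bounds from Lai [3]. The Rényi expression in our tradeoff is a form of the strong converse exponent of hypothesis testing [15].

### B. Main Contributions

All results are for the model of Section II, and optimality is to first order in $\log\gamma$.

We first construct binary tests whose acceptance probability is the same for all groups, wherever the change falls in the block. They yield an optimal perfectly anonymous mechanism, under which the network performs like $n$ copies of its weakest sensor. An example shows that memory is necessary.

We then find the optimal delay for every polynomially small leakage $\gamma^{-\beta}$. There is no loss for small $\beta$. For $\beta\ge1/n$, the leakage gives no gain over perfect anonymity.

### C. Paper Organization

Section II formulates the problem. Section III treats perfect anonymity, and Section IV gives the tradeoff. Section V contains examples, and Section VI concludes. The longer proofs are in the appendices.

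## II. Problem Formulation

Group $k$ has $n_k\ge1$ sensors, and $n=\sum_kn_k$. Sensor $i$ in group $k$ observes $X_i[t]\sim p_{0,k}$ for $t<\nu$ and $X_i[t]\sim p_{1,k}$ for $t\ge\nu$. The samples are independent and lie in an arbitrary measurable space $\mathcal X$. We assume that $p_{0,k}$ and $p_{1,k}$ are known and mutually absolutely continuous, with
$$0<D_k\triangleq D(p_{1,k}\|p_{0,k})<\infty .$$

### A. Quickest Change Detection with Local Mechanisms

A *mechanism* specifies the message $Y_i[t]$ as a function of $X_i[1],\dots,X_i[t]$ and a private random seed. The function may depend on $i$ and $t$. The seeds are independent of each other and of the samples. Messages lie in a countable set $\mathcal Y$.

At time $t$ the fusion center receives the vector $Y^n[t]$ of messages, reordered by an unknown permutation $\pi_t$. Let $\Omega=(\pi_1,\pi_2,\dots)$. For a stopping time $\tau\ge1$ of the received sequence, define as in [1]
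$$\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\sup_\Omega\operatorname{ess\,sup}\mathbb E^\nu_\Omega\big[(\tau-\nu)^+\mid Y^n[1,\nu-1]\big],\qquad \mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega[\tau].$$

### B. Anonymity

A mechanism is *perfectly anonymous* if, for every $\nu\in\{1,2,\dots,\infty\}$, the law of the whole received sequence does not depend on $\Omega$.

For the approximate notion, let $Q_i^\nu$ be the law of the message sequence of sensor $i$. A mechanism is *$\delta$-anonymous* if, for all $\nu\le\infty$ and all sensors $i,j$:

1. $Q_i^\nu$ and $Q_j^\nu$ give positive probability to the same finite strings.
2. Given any such string, their distributions of the next message are within $\delta$ in total variation.

An observer who follows one sensor can then never rule out a group, and needs at least order $1/\delta$ messages to identify the group reliably. This notion hides the group, but not whether two messages have the same sender. Perfect anonymity hides both. It implies $0$-anonymity, as one sees by taking constant sequences $\Omega$.

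Let $\mathsf W(\gamma,\delta)$ be the infimum of $\mathrm{WADD}(\tau)$ over all $\delta$-anonymous mechanisms and all $\tau$ with $\mathrm{WARL}(\tau)\ge\gamma$.

### C. Notations

- $D_{\min}=\min_kD_k$ and $I=\sum_kn_kD_k$. With labeled raw samples, the optimal delay is $(1+o(1))\log\gamma/I$ [2].
- $\mathbb P_{\theta,k}$ and $\mathbb E_{\theta,k}$ refer to i.i.d. samples from $p_{\theta,k}$.
- $S_j$ is the sum of the log-likelihood ratios $\log(dp_{1,k}/dp_{0,k})$ of the first $j$ samples.
- $D_{\alpha,k}=\frac1{\alpha-1}\log\mathbb E_{1,k}[e^{(\alpha-1)S_1}]$ is the Rényi divergence of order $\alpha>1$, which may be infinite. It is nondecreasing in $\alpha$, and exceeds $D_k$ because $S_1$ is not constant.

The log-likelihood ratio is stochastically smaller under $p_{0,k}$ than under $p_{1,k}$. This gives the following fact.

**(M)** If a bounded function is nondecreasing in the log-likelihood ratio of every sample, its mean does not increase when a post-change sample is replaced by a pre-change sample.

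## III. Equalized Tests and Perfect Anonymity

The following lemma is the basis of both of our mechanisms.

**Lemma 1.** *Let $\vartheta,\epsilon\in(0,1)$ and $q_k=D_k/D_{\min}$. For every sufficiently large $\ell$ there are functions $\phi_k:\mathcal X^\ell\to[0,1]$ and numbers $1-\epsilon=a_0\ge a_1\ge\dots\ge a_\ell>0$ such that, for every $k$:*

*(a) the mean of $\phi_k$ under $p_{0,k}^{\otimes j}\otimes p_{1,k}^{\otimes(\ell-j)}$ equals $a_j$, for all $0\le j\le\ell$;*

*(b) $\mathbb E_{0,k}[\phi_k^{q_k}]\le e^{-\vartheta D_k\ell}$. In particular, $a_\ell\le e^{-\vartheta D_{\min}\ell}$.*

*Proof Sketch.* Each group starts from its own one-sided test. Discarding a geometric number of initial samples makes all acceptance probabilities decay in $j$ at a common limiting rate. The groups then skip samples at random, so that at each $j$ they descend exactly as fast as the slowest group. The full proof is in Appendix A. ∎

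**Theorem 1.** *(i) As $\gamma\to\infty$, $\mathsf W(\gamma,0)\ge(1-o(1))\log\gamma/(nD_{\min})$. This bound applies to all perfectly anonymous mechanisms.*

*(ii) For each $\eta\in(0,D_{\min})$ there are a perfectly anonymous binary mechanism and a constant $c_\eta$, neither depending on $\gamma$ or on the group sizes, such that for every $\gamma>1$ some $\tau$ satisfies*
$$\mathrm{WARL}(\tau)\ge\gamma,\qquad \mathrm{WADD}(\tau)\le\frac{\log\gamma}{n(D_{\min}-\eta)}+c_\eta .$$

*Proof.* Part (i) is proved in Appendix B. For (ii), choose $\vartheta,\epsilon,\ell$ in Lemma 1 with
$$(1-\epsilon)\vartheta D_{\min}\ell-\log2\ge(D_{\min}-\eta)\ell .$$
Divide time into blocks of length $\ell$. At the end of a block, a sensor of group $k$ sends 1 with probability $\phi_k$, evaluated on that block. All other messages are 0. For every $\nu$ the messages are independent across sensors and time. By (a), simultaneous messages are identically distributed. The mechanism is therefore perfectly anonymous.

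Give block $b$ the permutation-invariant score
$$Z_b=\sum_{i=1}^n\log\frac{1+e^{\vartheta D_{\min}\ell}\,Y_i[b\ell]}2,$$
and stop when $W_b=\max_{j\le b}(Z_j+\dots+Z_b)$ reaches $\log\gamma$.

By (b), $\mathbb E^\infty[e^{Z_b}]\le1$. Let $V_0=0$ and $V_b=(V_{b-1}+1)e^{Z_b}$. Then $V_b\ge e^{W_b}$, and $V_b-b$ is a supermartingale under $\mathbb P^\infty$. Optional stopping gives $\mathrm{WARL}\ge\gamma$.

The first fully post-change block starts before time $\nu+\ell$. From then on the scores are i.i.d. and independent of the past. They are at most $nD_{\min}\ell$ and have mean at least $n(D_{\min}-\eta)\ell$. Wald's identity, applied to the first passage of their sum over $\log\gamma$, gives the claim with $c_\eta=\ell+\ell D_{\min}/(D_{\min}-\eta)$. ∎

This delay bound remains valid if one also conditions on the raw pre-change samples.

Call a mechanism *memoryless* if each $Y_i[t]$ is produced from $X_i[t]$ alone with fresh randomness, possibly through a time-varying channel.

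**Proposition 1.** *For each $\eta\in(0,1/4)$ there are two groups with binary samples and $D_1=D_2$ for which every memoryless perfectly anonymous mechanism, with any $\tau$ satisfying $\mathrm{WARL}(\tau)\ge\gamma$, has*
$$\mathrm{WADD}(\tau)\ge(1-o(1))\frac{\log\gamma}{4\eta\,nD_{\min}} .$$

The proof is in Appendix B. Here $nD_{\min}=I$, so perfect anonymity is free to first order with memory, and arbitrarily expensive without it.

## IV. The Optimal Tradeoff Between Delay and Leakage

Fix $\beta>0$ and put $T_0=\beta/D_{\min}$. Define
$$F_k(T)=\begin{cases}TD_{\min},&0<T\le T_0,\\[4pt] \min\Big\{TD_k,\ \inf\limits_{\alpha>1}\Big[(T-T_0)D_{\alpha,k}+\dfrac{\alpha\beta}{\alpha-1}\Big]\Big\},&T>T_0,\end{cases}\tag{1}$$
$$C(\beta)=\inf\Big\{T>0:\ \sum_kn_kF_k(T)\ge1\Big\}.\tag{2}$$
Informally, $F_k(T)\log\gamma$ is the evidence that a sensor of group $k$ can deliver in $T\log\gamma$ steps. Each $F_k$ is strictly increasing, and
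$$TD_{\min}\le\beta+(T-T_0)D_k\le F_k(T)\le TD_k\qquad(T>T_0).\tag{3}$$

**Theorem 2.** *For every $\beta>0$,*
$$\lim_{\gamma\to\infty}\frac{\mathsf W(\gamma,\gamma^{-\beta})}{\log\gamma}=C(\beta).$$
*The limit is attained with binary messages.*

*Proof Sketch.* Consider a set of message strings that is likely after a change, and postpone the change by slightly less than $T_0\log\gamma$ steps. The weakest sensor still produces such a string with probability well above $\gamma^{-\beta}$, so every sensor must. Only about $(T-T_0)\log\gamma$ samples separate the postponed change from no change. This limits how rare the set can be before the change, and gives the Rényi term in (1).

In the matching mechanism, a sensor waits for a run of successes of its equalized test, and then confirms the change on fresh samples. It does not actually toss the coins of the equalized tests. It computes the probability $w$ of a run and realizes this probability using the confirmation samples. When $w$ is small, it demands an unusually large likelihood ratio. If the confirmation samples are post-change, the voting probability is the same for all groups. Otherwise it is at most of order $\gamma^{-\beta}$. The full proof is in Appendices B and C. ∎

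The next result describes the two ends of the tradeoff.

**Proposition 2.** *We have $1/I\le C(\beta)\le1/(nD_{\min})$. The first inequality is an equality for all sufficiently small $\beta>0$. The second is an equality for $\beta\ge1/n$, and is strict for $\beta<1/n$ unless all $D_k$ coincide.*

*Proof.* The bounds follow from (1) and (3). If $\beta\ge1/n$, then $1/(nD_{\min})\le T_0$, and the first case of (1) gives $C(\beta)=1/(nD_{\min})$. If $\beta<1/n$, then (3) gives $C(\beta)\le T_0+(1-n\beta)/I$. This is below $1/(nD_{\min})$ whenever $I>nD_{\min}$.

Now let $T=1/I$ and $\alpha_k=1+D_{\min}/D_k$, and take $\beta$ so small that $T_0<T$. For $\alpha\le\alpha_k$ we have $\alpha\beta/(\alpha-1)\ge T_0D_k$, so the bracket in (1) is at least $TD_k$. For $\alpha\ge\alpha_k$ the bracket is at least $(T-T_0)D_{\alpha_k,k}$, which exceeds $TD_k$ for small $\beta$. Thus $F_k(T)=TD_k$ for all $k$, and $C(\beta)=1/I$. ∎

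## V. Examples

### A. Gaussian Sensors

For a Gaussian mean shift, $D_{\alpha,k}=\alpha D_k$, and the infimum in (1) equals $\big(\sqrt{(T-T_0)D_k}+\sqrt\beta\big)^2$. Take two unit-variance sensors with shifts 1 and 2, so that $D_1=1/2$ and $D_2=2$. Solving (2) gives Table I.

| Leakage exponent | $C(\beta)$ |
|---|---|
| $0<\beta\le16/125$ | $2/5$, the centralized value |
| $16/125\le\beta\le1/2$ | $2\beta+\frac2{25}\big(\sqrt{5-6\beta}-2\sqrt\beta\big)^2$ |
| $\beta\ge1/2$ | $1$, the perfectly anonymous value |

*Table I: Optimal delay divided by $\log\gamma$ for two Gaussian sensors.*

### B. Comparison with the Mixture CuSum Algorithm

The mixture CuSum has first-order delay $\log\gamma/D(\widetilde{\mathbb P}_1\|\widetilde{\mathbb P}_0)$, where $\widetilde{\mathbb P}_\theta$ is the law of the uniformly shuffled raw samples [1, Prop. 2]. By data processing, this divergence is at most $I$. Hence every network in our model admits polynomially small leakage with a first-order delay no larger than that of the mixture CuSum. If all $D_k$ coincide, the same is true of perfect anonymity.

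If the groups have disjoint supports, the divergence equals $I$. Perfect anonymity then multiplies the delay by $I/(nD_{\min})$, which can be arbitrarily large.

## VI. Conclusion

We found the first-order optimal delay under perfect anonymity and under every polynomially small leakage. Perfect anonymity reduces each sensor to the weakest one, provided that sensors have memory. The lower bounds use the independence of the sensors, and do not cover shared secret keys. Second-order terms remain open. So does the tradeoff for $\beta<1/n$ when the delay is also conditioned on raw pre-change samples, or when messages must be unlinkable over time.

## Appendix A: Proof of Lemma 1

Choose $\vartheta<\vartheta_1<\vartheta_2<1$ and put $\rho=e^{-\vartheta_1D_{\min}}$. For group $k$, let $\|\cdot\|$ denote the $L^{q_k}(\mathbb P_{0,k})$ norm.

**Step 1: a one-sided test.** By the strong law of large numbers, there is $c>0$ for which the event
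$$E=\{S_j\ge\vartheta_2D_kj-c\ \text{ for all }j\ge0\}$$
has $\mathbb P_{1,k}(E)\ge1-\epsilon$. Let $\psi=(1-\epsilon)\mathbf 1_E/\mathbb P_{1,k}(E)$, and let $\psi_j$ be its conditional mean under $\mathbb P_{1,k}$ given the first $j$ samples. Then $\psi_j\in[0,1]$, and $\psi_j$ vanishes unless $S_j\ge\vartheta_2D_kj-c$. Since $\mathbb P_{0,k}(S_j\ge x)\le e^{-x}$,
$$\mathbb E_{0,k}[\psi_j]\le\|\psi_j\|\le e^{c-\vartheta_2D_{\min}j}.\tag{4}$$

**Step 2: a common rate.** Let
$$\chi(x_1,x_2,\dots)=\sum_{d\ge0}(1-\rho)\rho^d\,\psi(x_{d+1},x_{d+2},\dots).$$
Its conditional mean under $\mathbb P_{1,k}$ given the first $j$ samples is
$$\chi_j=(1-\epsilon)\rho^j+(1-\rho)\sum_{d=0}^{j-1}\rho^d\,\psi_{j-d}(x_{d+1},\dots,x_j).$$
Put $g_k(j)=\mathbb E_{0,k}[\chi_j]$. This is the mean of $\chi$ when exactly the first $j$ samples are pre-change, so it is nonincreasing by (M). Moreover,
$$\rho^{-j}g_k(j)=1-\epsilon+(1-\rho)\sum_{i=1}^j\rho^{-i}\,\mathbb E_{0,k}[\psi_i].$$
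The right side is at least $1-\epsilon$, and has a finite limit by (4). Minkowski's inequality and (4) also give a constant $c'$ with
$$\|\chi_j\|\le c'g_k(j)\quad\text{for all }j.\tag{5}$$
Extend $g_k$ to $[0,\infty)$ by linear interpolation. It is continuous, positive and nonincreasing. As $u\to\infty$, we have $g_k(u)\to0$ and $g_k(u+1)/g_k(u)\to\rho$.

**Step 3: synchronization.** Start from $u_k(0)=0$ and $a_0=1-\epsilon$. Given that $g_k(u_k(j))=a_j$ for all $k$, set
$$a_{j+1}=\max_kg_k(u_k(j)+1)\le a_j .$$
Let $u_k(j+1)$ be the largest $u\in[u_k(j),u_k(j)+1]$ with $g_k(u)=a_{j+1}$. It exists by continuity.

At each step a maximizing group advances by exactly 1. Hence some $u_k(j)$ tends to infinity, and $a_j\to0$. As every $g_k$ is positive, all $u_k(j)$ then tend to infinity. Therefore $a_{j+1}/a_j\to\rho$, and $a_j=\rho^{j+o(j)}$.

**Step 4: random skipping.** Let $U$ be uniform on $[0,1)$ and $N_j=\lfloor u_k(j)+U\rfloor$. Then $N_0=0$ and $N_j-N_{j-1}\in\{0,1\}$. Keep sample $j$ exactly when $N_j>N_{j-1}$, and define
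$$\phi_k(x_1,\dots,x_\ell)=\mathbb E_U\big[\chi_{N_\ell}(\text{kept samples})\big].$$
If exactly the first $j$ samples are pre-change, then so are exactly the first $N_j$ kept samples. The mean of $\phi_k$ is thus $\mathbb E_U[g_k(N_j)]$. By linear interpolation this equals $g_k(u_k(j))=a_j$, which proves (a).

By (5), $\|\phi_k\|\le c'\,\mathbb E_U[g_k(N_\ell)]=c'a_\ell$. For large $\ell$ this is at most $e^{-\vartheta D_{\min}\ell}$, which proves (b). ∎

## Appendix B: Proofs of the Lower Bounds

For a message history $h$ of length $\nu-1$ and a set $A\subseteq\mathcal Y^m$, let $Q_i^{\nu'}(A|h)$ be the conditional probability that the next $m$ messages of sensor $i$ lie in $A$. Only histories of positive probability are considered. Their law is the same for all $\nu'\ge\nu$.

**Lemma 2.** *Let $y_1,\dots,y_n\ge0$. Suppose that, for all $i,\nu,h$ and $A\subseteq\mathcal Y^m$,*
$$Q_i^\nu(A|h)\le e^{y_i}Q_i^\infty(A|h)+\zeta .\tag{6}$$
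*Then $\mathrm{WARL}(\tau)\ge\gamma$ implies $\mathrm{WADD}(\tau)\ge m\big(1-n\zeta-me^{\sum_iy_i}/\gamma\big)$.*

*Proof.* We may assume $m<\gamma$. Let every $\pi_t$ be the identity. There is a $\nu$ with $\mathbb P^\infty(\tau\ge\nu)>0$ and
$$\mathbb P^\infty(\tau<\nu+m\mid\tau\ge\nu)\le m/\gamma .$$
Otherwise $\mathbb P^\infty(\tau>jm)\le(1-m/\gamma)^j$ for all $j$, strictly for $j=1$, which gives $\mathbb E^\infty[\tau]<\gamma$.

Given all messages before $\nu$, the sensors are independent. By (6), the pointwise minimum of $Q_i^\nu(\cdot|h)$ and $e^{y_i}Q_i^\infty(\cdot|h)$ has mass at least $1-\zeta$. The product of these minima has mass at least $1-n\zeta$. Averaging over the histories with $\tau\ge\nu$ gives
$$\mathbb P^\nu(\tau<\nu+m\mid\tau\ge\nu)\le e^{\sum_iy_i}m/\gamma+n\zeta .$$
The claim follows from $\mathrm{WADD}(\tau)\ge\mathbb E^\nu[\tau-\nu\mid\tau\ge\nu]$. ∎

**Lower bound in Theorem 2.** Write $L=\log\gamma$ and $\delta=e^{-\beta L}$. Fix $T<C(\beta)$ with $T\ne T_0$, and fix $\epsilon>0$ with $\sum_kn_k(F_k(T)+\epsilon)<1$. Let $m=\lfloor TL\rfloor$.

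We verify (6) for a sensor $i$ of group $k$, with $y_i=(F_k(T)+\epsilon)L$ and $\zeta=o(1)$. Lemma 2 then gives $\mathrm{WADD}\ge(T-o(1))L$, and we let $T\uparrow C(\beta)$. We omit the argument $(A|h)$. All error terms are uniform in the mechanism and in $\nu,h,A$.

Note that $Q_i^{\nu+m}=Q_i^\infty$ on this window. For $0\le m_1\le m_2\le m$, the change points $\nu+m_1$ and $\nu+m_2$ differ in $m_2-m_1$ samples, which are independent of $h$. A change of measure gives, for every $y$,
$$Q_i^{\nu+m_1}\le e^yQ_i^{\nu+m_2}+\mathbb P_{1,k}(S_{m_2-m_1}>y).\tag{7}$$
Coupling one message at a time gives, for all $i,j,\nu'$,
$$|Q_i^{\nu'}-Q_j^{\nu'}|\le m\delta .\tag{8}$$

Let $j$ be a sensor with divergence $D_{\min}$. Take $0<T_1\le T$ and $x$ with $T_1D_{\min}<x<\beta$, and put $m_1=\lfloor T_1L\rfloor$. Apply (8), then (7) to sensor $j$ with the law of large numbers, and then (8) again. Since $m\delta e^{xL}\to0$,
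$$Q_i^\nu\le Q_j^\nu+m\delta\le e^{xL}Q_j^{\nu+m_1}+o(1)\le e^{xL}Q_i^{\nu+m_1}+o(1).\tag{9}$$

*Case 1: $T<T_0$.* Use (9) with $T_1=T$ and $x\le TD_{\min}+\epsilon$.

*Case 2: $T>T_0$ and $F_k(T)=TD_k$.* Use (7) over the whole window with $y=y_i$, and the law of large numbers.

*Case 3: $T>T_0$ and $F_k(T)<TD_k$.* Choose $\alpha>1$ and $T_1<T_0$ with
$$(T-T_1)D_{\alpha,k}+\frac{\alpha\beta}{\alpha-1}<F_k(T)+\epsilon .$$
Put $y=(m-m_1)D_{\alpha,k}+\beta L/(\alpha-1)$. Chernoff's bound gives $\mathbb P_{1,k}(S_{m-m_1}>y)\le e^{-\beta L}$. Combining (9) with (7) for $m_2=m$,
$$Q_i^\nu\le e^{xL+y}Q_i^\infty+e^{(x-\beta)L}+o(1).$$
Since $x<\beta$, the middle term vanishes and $xL+y\le y_i$ for large $L$. ∎

**Proof of Theorem 1(i).** We have $\mathsf W(\gamma,0)\ge\mathsf W(\gamma,\gamma^{-1})$ and $C(1)=1/(nD_{\min})$. ∎

**Proof of Proposition 1.** Let group 1 change from Bernoulli$(1/4)$ to Bernoulli$(3/4)$, so that $D_1=\frac12\log3$. Let group 2 change from Bernoulli$(\eta')$ to Bernoulli$(\eta)$. By continuity, some $\eta'\in(0,\eta)$ gives $D_2=D_1$.

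At any given time, all sensors have the same pre- and post-change message distributions $\mu_0$ and $\mu_1$. Group 1 produces them, so $|\log(\mu_1/\mu_0)|\le\log3$. Group 2 produces them, so $\|\mu_1-\mu_0\|_1\le2\eta$. Hence
$$D(\mu_1\|\mu_0)\le\sum(\mu_1-\mu_0)\log\frac{\mu_1}{\mu_0}\le2\eta\log3=4\eta D_{\min}.$$
Messages are independent over time. Chebyshev's inequality therefore gives (6) with $y_i=m(4\eta D_{\min}+\epsilon)$ and $\zeta=O(1/m)$. Apply Lemma 2 with $m=\lfloor L/(n(4\eta D_{\min}+2\epsilon))\rfloor$, and let $\epsilon\downarrow0$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 2

Theorem 1 covers $\beta\ge1/n$. Let $\beta<1/n$ and $T>C(\beta)$. Then $T>T_0$ and $\sum_kn_kF_k(T)>1$.

**Step 1: parameters.** Put
$$\lambda=\frac\beta{T-T_0},\qquad z_k^*=\inf_{\alpha>1}\Big[D_{\alpha,k}+\frac\lambda{\alpha-1}\Big],$$
so that $F_k(T)=\min\{TD_k,\ \beta+(T-T_0)z_k^*\}$. Choose finite $z_k<z_k^*$, and $\vartheta<1$ close to 1, with
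$$\sum_kn_k\min\{\vartheta TD_k,\ \beta+(T-T_0)z_k\}>1 .$$
Let $R=\vartheta D_{\min}$. For a small $\Delta>0$ define
$$r=\Big\lfloor\frac\beta{R\Delta}\Big\rfloor+1,\qquad s=\Big\lfloor\frac{T-T_0}\Delta\Big\rfloor\ge1,\qquad d=r+s,$$
$$f_k=\min\{d\vartheta D_k,\ rR+sz_k\}-(q_k-1)\lambda .$$
As $\Delta\to0$, $d\Delta$ tends to $T_0/\vartheta+T-T_0\in[T,T/\vartheta]$. For all small $\Delta$ we thus have
$$rR\Delta>\beta,\qquad s\lambda\le rR,\qquad \Delta\sum_kn_kf_k>1.\tag{10}$$
Set $M=4nd^2$ and $\epsilon=1/(50Mnd)$. These parameters stay fixed as $\gamma\to\infty$.

We use blocks of length $\ell=\lceil\Delta\log\gamma\rceil$ and the tests $\phi_k$ of Lemma 1. Put $\kappa=e^{-rR\ell}$, so that $\kappa=o(\gamma^{-\beta})$ by (10). A block is called pre-change or post-change if all its samples are.

Cramér's theorem in $\mathbb R$ [16] states, without moment assumptions, that for every real $z$
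$$\lim_{\ell\to\infty}\frac1\ell\log\mathbb P_{1,k}(S_\ell\ge\ell z)=-H(z),\qquad H(z)=\sup_{u\ge0}\big(uz-\log\mathbb E_{1,k}[e^{uS_1}]\big).$$
The function $H$ is convex, vanishes for $z\le D_k$, and is at most $\lambda$ for finite $z\le z_k^*$. Hence $H(z_k)<\lambda$.

For $0\le j\le s$, define an event $B_j$ on $s$ consecutive blocks. It requires a block log-likelihood ratio of at least $\ell z_k$ in each of the first $j$ blocks, and at least $\ell\vartheta D_k$ in each of the others. Write $P_j=\mathbb P_{1,k}(B_j)$. For large $\ell$, the law of large numbers, Cramér's theorem and a change of measure give
$$P_0\ge1-\epsilon,\qquad P_j\ge\tfrac12e^{-j\lambda\ell},\qquad \mathbb P_{0,k}(B_j)\le e^{-\ell(jz_k+(s-j)\vartheta D_k)}P_j .\tag{11}$$

**Step 2: the mechanism.** A sensor is either *searching* or *on*, and it starts a search at block 1. It sends 1 at the end of a block if it is then on. All other messages are 0. The fusion center stops when it receives $n$ ones at the same time.

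A sensor that is on stays on with probability $\phi_k$, evaluated on the current block. Otherwise it switches off, and starts a new search with the next block.

A search is divided into *epochs*. The length of the first epoch is drawn privately and uniformly from $\{1,\dots,M\}$ blocks. All later epochs have $M$ blocks.

Within an epoch, imagine one independent coin per block, with bias $\phi_k$ evaluated on that block. Let $w_b$ be the probability, given the samples, that the first run of $r$ heads in the epoch ends at block $b$. Then $\sum_bw_b\le1$, and $w_b$ is at most the product of the last $r$ biases.

Let $J$ be the largest $j\in\{1,\dots,s\}$ with $w_b\le\epsilon P_j/M$, and let $J=0$ if there is none. If block $b+s$ lies in the epoch, define
$$\widetilde w_b=(1-2\epsilon)\,\frac{w_b}{P_J}\,\mathbf 1\{B_J\text{ occurs in blocks }b+1,\dots,b+s\}.$$
If $J\ge1$, then $\widetilde w_b\le\epsilon/M$. If $J=0$, then $\widetilde w_b\le(1-\epsilon)w_b$. Hence $\sum_b\widetilde w_b\le1$ over the epoch.

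The sensor draws a fresh uniform $\xi\in[0,1]$ for each epoch. It switches on at the end of block $b+s$, for the first $b$ with $\sum_{b'\le b}\widetilde w_{b'}>\xi$. This rule is causal. Once an epoch has begun, it switches the sensor on at block $b+s$ with probability $\mathbb E^\nu[\widetilde w_b]$.

Now $w_b$ is affine in each bias, and blocks are independent. By Lemma 1(a), $\mathbb E^\nu[w_b]$ is the same for all groups. By (M),
$$\mathbb E^\nu[\widetilde w_b]\le(1-2\epsilon)\,\mathbb E^\nu[w_b],\tag{12}$$
with equality if block $b+1$ is post-change. Otherwise all blocks up to $b$ are pre-change, and
$$\mathbb E^\nu[w_b]\le a_\ell^r\le\kappa .\tag{13}$$

**Step 3: anonymity.** Fix $\nu$, and let $b_0\in\{0,1,\dots,\infty\}$ be the number of pre-change blocks. A sensor's messages determine whether it is on and when its current search began. If it is on, it stays on with a probability $a_j\in(0,1)$ that is common to all groups.

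Consider a search that began at block $e$. For one epoch, let $G$ be the probability that it has not switched the sensor on by a given block. By (12), $G\ge2\epsilon$. By (12) and (13), the values of $G$ for two groups differ by at most $M\kappa$. Their logarithms thus differ by at most $\kappa'=M\kappa/(2\epsilon)$. They agree if the epoch is post-change or has not yet begun.

Let $\Gamma_k(b|u)$ be the probability that the search is still running after block $b$, given first-epoch length $u$. It is a product of one factor $G$ per epoch. Put $\bar b=\min(b,b_0)$ and $x(b)=(\bar b-e+1)^+$. There are three kinds of factors.

- Epochs other than the first that end by block $\bar b$ all have the same factor $G_k$. Their number lies in $[x(b)/M-2,\ x(b)/M]$.
- Epochs that begin after block $\bar b+1$ have factors common to all groups.
- At most two epochs remain: the first one, and the one containing block $\bar b+1$.

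Therefore, for any groups $k,k'$,
$$\Big|\log\frac{\Gamma_k(b|u)}{\Gamma_{k'}(b|u)}-\frac{x(b)}M\log\frac{G_k}{G_{k'}}\Big|\le4\kappa' .$$
The subtracted term does not depend on $u$. The same bound thus holds for the averages $\Gamma_k(b)$ over $u$.

The conditional probability that the message ending block $b+1$ is 0 equals $\Gamma_k(b+1)/\Gamma_k(b)$. Since $x(b+1)-x(b)\in\{0,1\}$, the logarithms of these probabilities differ between groups by at most $9\kappa'$. So do the probabilities themselves. For large $\gamma$ we have $9\kappa'\le\gamma^{-\beta}$.

By mutual absolute continuity, $\mathbb E^\nu[\widetilde w_b]>0$ if and only if $\mathbb E^\nu[w_b]>0$. Together with $G>0$, this shows that all groups have the same possible strings. The mechanism is $\gamma^{-\beta}$-anonymous.

**Step 4: false alarms.** Below, $c$ denotes constants that do not depend on $\gamma$. By (11),
$$\mathbb E^\infty[\widetilde w_b]\le\sum_{j=0}^se^{-\ell(jz_k+(s-j)\vartheta D_k)}\,\mathbb E^\infty[w_b;\,J=j].$$
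By (13), the term $j=s$ is at most $e^{-\ell(rR+sz_k)}\le e^{-\ell f_k}$.

If $J=j<s$, then $w_b>\epsilon e^{-(j+1)\lambda\ell}/(2M)$. Lemma 1(b) gives $\mathbb E^\infty[w_b^{q_k}]\le e^{-r\vartheta D_k\ell}$. Writing $w_b=w_b^{q_k}w_b^{1-q_k}$, we bound the $j$th term by $ce^{-\ell h(j)}$, where
$$h(j)=r\vartheta D_k-(q_k-1)(j+1)\lambda+jz_k+(s-j)\vartheta D_k .$$
This function is affine in $j$, and $h(0)\ge f_k$. Also $h(s)\ge f_k$, because $\vartheta D_k=q_kR$ and $s\lambda\le rR$. Thus $\mathbb E^\infty[\widetilde w_b]\le ce^{-\ell f_k}$.

The epoch containing a given block has at most $M$ possible starting blocks. Whether an epoch starts at a block is independent of the samples from that block on. So the sensor switches on at any given block with probability at most $ce^{-\ell f_k}$. It stays on for $j$ further blocks with probability $a_\ell^j\le2^{-j}$. By independence, all sensors are on at a given block with probability at most
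$$p=c\exp\Big(-\ell\sum_kn_kf_k\Big).$$
Hence $\mathrm{WARL}\ge\sum_{b\ge0}(1-bp)^+\ge1/(2p)$. By (10), this exceeds $\gamma$ for large $\gamma$.

**Step 5: delay.** Fix $\nu<\infty$, and let $b_1\in\{b_0+1,b_0+2\}$ be the first post-change block. Condition on every sensor's messages before $\nu$. For any $\Omega$, these determine the received history.

Consider a sensor that is searching after block $b_0$. Each factor of $\Gamma_k(b_0|u)$ lies in $[1-M\kappa,1]$. By the classification in Step 3, the ratio of $\Gamma_k(b_0|u)$ for two values of $u$ is at least $(1-M\kappa)^4\ge1/2$. Each $u$ thus has conditional probability at most $2/M$.

Given $u$, let $b'$ be the first block from $b_1$ on such that $b',\dots,b'+d-1$ lie in one scheduled epoch. Then $b'\le b_1+d-1$. Moreover, $b'=b_1$ for all but at most $d-1$ values of $u$.

Either the sensor switches on before this epoch, or the epoch begins. In the second case, by (12) and (13), the epoch switches it on at a block $b+s$ with $b_1-1\le b\le b'+r-1$ with probability at least
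$$(1-2\epsilon)\big((1-\epsilon)^r-M\kappa\big)\ge1-(r+2)\epsilon-M\kappa .$$
Here $(1-\epsilon)^r$ is the probability of heads in blocks $b',\dots,b'+r-1$. This switching event implies that the epoch is silent through block $b_0$. Conditioning on that silence can only increase its probability.

A sensor that is on after block $b_0$ is either still on when block $b_1$ begins, or starts a search at $b_1$ with uniform $u$. In the latter case the same estimate applies.

Each post-change block switches a sensor off with probability $\epsilon$. For large $\gamma$ we have $(r+2+2d)\epsilon+M\kappa\le5d\epsilon$. Let $N$ be the number of post-change blocks until all sensors are on. A union bound gives, conditionally on the history,
$$\mathbb P(N>d)\le n(5d\epsilon+2d/M),\qquad \mathbb P(N>2d)\le5nd\epsilon .$$

It remains to bound the tail of $N$. Start from any internal state at the beginning of a post-change block. Within $M$ blocks, a searching sensor either switches on or finishes its current epoch. The next epoch has full length, and switches it on within $d$ blocks with probability at least $1-(r+2)\epsilon$. So any sensor is on after $2M$ blocks with probability at least $1-4M\epsilon$, and all are on with probability at least $1/2$. Consequently,
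$$\mathbb E[N]\le d+d\,\mathbb P(N>d)+4M\,\mathbb P(N>2d)\le d+1,$$
by the choice of $M$ and $\epsilon$.

Thus $\mathrm{WADD}\le(d+2)\ell$, and
$$\limsup_{\gamma\to\infty}\frac{\mathsf W(\gamma,\gamma^{-\beta})}{\log\gamma}\le(d+2)\Delta .$$
Let $\Delta\downarrow0$, then $\vartheta\uparrow1$, and then $T\downarrow C(\beta)$. ∎
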